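# Solving Well-Conditioned Semidefinite Programs in $n^{1/3}$ Iterations via Central Path Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Jiang, Song, Tao and Zhang call a semidefinite program (SDP) well-conditioned if the Hessian of its logarithmic barrier keeps a small condition number $\kappa$ along the central path. Their quantum solver uses this property to make each of its $\sqrt n\log(1/\epsilon)$ iterations cheaper. We ask whether the same property allows fewer iterations.

It does, but only for algorithms that leave the central path. We give a classical algorithm that takes $O(\kappa^{2/3}n^{1/3}\log(n/\epsilon))$ iterations. We also construct instances with $\kappa=O(\log^4 n)$ on which following the path takes $\Omega(\sqrt n/\log^2 n)$ steps. For dense instances with $\Theta(n^2)$ constraints and small $\kappa$, our algorithm lowers the classical running time exponent from $9/2$ to $13/3$.

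## 1 Introduction

We work with the dual form of semidefinite programming.

**Definition 1.1 (Semidefinite program).** The input consists of symmetric matrices $C,A_1,\dots,A_m\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^m$. With $\mathcal A(y):=\sum_i y_iA_i$, the problem is
$$\mathrm{OPT}:=\min\{b^\top y:\ S(y):=\mathcal A(y)-C\succeq0\}.$$
We assume that the $A_i$ are linearly independent, that $b\neq0$, and that this problem and its primal are strictly feasible.

The central path consists of the minimizers $y(\eta)$ of $\eta\, b^\top y-\log\det S(y)$. The Hessian of this function at a slack $S$ is $H(S)_{ij}=\mathrm{tr}[S^{-1}A_iS^{-1}A_j]$. Up to logarithmic factors, the best general iteration bounds for interior point methods (IPMs) are:

- $\sqrt n$, with the logarithmic barrier [NN94];
- $\sqrt m$, with the matrix Lee–Sidford barrier of Song and Zhang [SZ26a].

For $m\ge n$, the bound therefore remains $\sqrt n$.

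Huang, Jiang, Song, Tao and Zhang [HJS+22b, Appendix A] single out the instances on which $H$ has a small condition number $\kappa$ along the path. Their solver gains from this in the cost of a Newton step, and keeps the usual number of steps. This suggests a question:

> *Can a well-conditioned SDP be solved in polynomially fewer than $\sqrt n$ iterations?*

The answer is yes. Below, an *iteration* consists of a constant number of the following operations: linear solves with a matrix $H(S)$, applications of $\mathcal A$ and its adjoint, and products, inverses and square roots of $n\times n$ matrices. We start near a central point whose objective gap is $\delta_0$.

**Theorem 1.2 (Main result, informal version of Theorem 7.6).** There is a randomized algorithm that returns a strictly feasible $y$ with $b^\top y\le \mathrm{OPT}+\epsilon$. Its expected number of iterations is
$$O\big(\kappa^{2/3}n^{1/3}\log(n\delta_0/\epsilon)\big).$$

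This improves on $\sqrt n$ whenever $\kappa\ll n^{1/4}$. The formal version replaces $\kappa$ by an affine invariant $K\le\kappa$. Fewer iterations also give faster algorithms. Let $\omega$ be the matrix multiplication exponent.

**Theorem 1.3 (Running time, informal version of Theorem 8.2).** Up to logarithmic factors and an arbitrarily small loss in the exponent, the expected running time is

- $\mathrm{poly}(\kappa)\, n^{13/3}$ for dense instances. For $m=\Theta(n^2)$, the previous classical bound is $n^{9/2}$.
- $\kappa^{2/3}n^{\omega+1/3}$ if the $A_i$ have $O(n)$ nonzero entries in total. The short-step method takes $n^{\omega+1/2}$.

No method that follows the path can achieve Theorem 1.2.

**Theorem 1.4 (Lower bound, informal version of Theorem A.1).** There are instances with $\kappa=O(\log^4n)$ on which every polygonal curve in a wide neighborhood of the central path needs $\Omega(\sqrt n/\log^2n)$ segments to reduce the gap by a factor of $12$. For constant $\kappa$, the bound is $n^{1/2-O(\kappa^{-1/4})}$.

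We do not know whether the exponent $1/3$ is optimal.

## 2 Barriers for existing algorithms

**Path following: cheaper steps or fewer steps?** A small $\kappa$ speeds up the conjugate gradient method and quantum linear system solvers. By Theorem 1.4, it need not make the central path easy to follow. A better step size rule or a higher-order predictor cannot help while the trajectory stays near the path.

**Conditioning: Hessian or slack?** The running time stated in [HJS+22b] is also polynomial in the condition number $\kappa(S)$ of the slack. If $X^*$ is primal optimal, every feasible point with gap $\epsilon$ has $\lambda_{\min}(S)\le\epsilon/\mathrm{tr}[X^*]$. Hence $\kappa(S)=\Omega(1/\epsilon)$ unless the slack tends to zero. We make no assumption on $\kappa(S)$.

**No information off the path.** The hypothesis concerns a single curve. Elsewhere the Hessian can be arbitrarily ill-conditioned, so the theory of smooth, strongly convex minimization does not apply. Even on the curve, the overall scale of the Hessian is not controlled by $\kappa$.

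## 3 Related work

Table 1 compares high-accuracy solvers. It uses the current matrix multiplication bounds, as recorded in [SZ26b].

| Reference | Instances | Iterations | Dense time, $m=\Theta(n^2)$ |
|---|---|---|---|
| [JKL+20] | all | $\sqrt n$ | $n^5$ |
| [HJS+22a], [SZ26b] | all | $\sqrt n$ | $n^{9/2}$ |
| [SZ26a] | $m\le n$ | $\sqrt m$ | – |
| Short steps with conjugate gradients | well-conditioned | $\sqrt n$ | $\sqrt\kappa\, n^{9/2}$ |
| [HJS+22b], quantum | well-conditioned | $\sqrt n$ | $n^{7/2}\,\mathrm{poly}(\kappa,\kappa(\mathcal A),\kappa(S))$ |
| This paper | well-conditioned | $\kappa^{2/3}n^{1/3}$ | $\mathrm{poly}(\kappa)\,n^{13/3}$ |

*Table 1. Logarithmic factors and arbitrarily small exponents are omitted.*

Iteration bounds below $\sqrt n$ are known for structured problems. Examples are special classes of linear programs [SSZ91], unit-capacity flows [Mąd13], and M-matrix problems, for which Vladu [Vla25] obtains $n^{1/3}$.

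Splitting methods have been applied to barrier subproblems [LMYZ21], and first-order warm starts for IPMs have been studied computationally [Rot26, ATJZ26]. We show that such a hybrid gives a polynomial gain in the worst case.

Several ingredients are borrowed. Section 6 essentially restates estimates of Permenter [Per20]. The splitting phase is Peaceman–Rachford splitting [LM79], analyzed through Lieder's bound for Halpern's iteration [Lie21]. Shrinking a residual along a homotopy is standard in infeasible-start IPMs [Roo06], and measuring progress by Riemannian distance comes from [NT02]. The lower bound uses repeated constraints as in [DNT08] and counts segments as in [ABGJ18]. Its new feature is that the Hessian stays well-conditioned.

## 4 Our technique

The algorithm jumps between central points whose Riemannian distance may be of order $\sqrt n$.

### 4.1 Main steps of one jump

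Scale the current slack to $I$, and let $W$ be the target slack. When $\eta$ doubles, the classical theory bounds the *traces* of $W$ and $W^{-1}$ by $O(n)$. We use conditioning to bound their *Frobenius norms* by $R=O(\kappa\sqrt n)$.

**Step 1: splitting.** We take $k$ first-order steps in the variable $S-S^{-1}$. The result is the exact center of a perturbed problem, where the perturbation has norm $O(R/k)$.

**Step 2: homotopy.** We remove the perturbation with Newton steps. The squared number of steps is bounded by the norm of the perturbation times the distance to the target. Hence $O(R/\sqrt k)$ steps suffice.

The total $k+R/\sqrt k$ is $O(R^{2/3})$ for $k=R^{2/3}$.

### 4.2 Overcoming the barriers

The points visited during a jump need not be feasible, so Theorem 1.4 does not apply to them. The number of steps depends only on the two endpoints, so no conditioning is needed in between.

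To control the scale of the Hessian, we choose the objective value of the target at random. The relevant scale is the derivative of $\eta$ with respect to that value, so its mean can be bounded by integration.

## 5 Preliminary

We use exact real arithmetic, including square roots of positive definite matrices, and do not study bit complexity. Symmetric matrices carry the trace inner product.

For $S\succ0$, let $\|M\|_S:=\|S^{-1/2}MS^{-1/2}\|_F$. Thus $u^\top H(S)u=\|\mathcal A(u)\|_S^2$. For $S,S'\succ0$ and $W=S^{-1/2}S'S^{-1/2}$, define
$$d(S,S'):=\|\log W\|_F,\qquad D(S,S'):=\mathrm{tr}[W+W^{-1}-2I],\qquad \rho(S,S'):=\|W-W^{-1}\|_F .$$
All three are symmetric and invariant under congruence, and $d$ is the usual Riemannian metric. The power series of $\cosh$ and the triangle inequality give
$$d^2\le D\le 2\cosh d-2,\qquad \rho(S,S')\le\|S'\|_S+\|S\|_{S'}. \tag{1}$$

**Theorem 5.1 ([Lie21]).** Let $\mathcal T$ be a nonexpansive map of a Hilbert space with a fixed point $Z^*$. Let $Z_{j+1}=\frac1{j+2}Z_0+\frac{j+1}{j+2}\mathcal T(Z_j)$. Then $\|Z_k-\mathcal T(Z_k)\|\le 2\|Z_0-Z^*\|/(k+1)$.

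We index the central path by the objective value $t=b^\top y(\eta)$, and write $y_t,S_t,H_t,\eta_t$ accordingly. Let
$$\delta_t:=t-\mathrm{OPT},\qquad r_t:=(b^\top H_t^{-1}b)^{1/2}.$$

**Lemma 5.2.** Along the central path,
$$\frac{\mathrm d\eta_t}{\mathrm dt}=-\frac1{r_t^2},\qquad \frac{\mathrm dy_t}{\mathrm dt}=\frac{H_t^{-1}b}{r_t^2},\qquad \eta_t\delta_t\le n,\qquad r_t\le\delta_t\le nr_t .$$

*Proof.* Centrality means $\langle A_i,S^{-1}\rangle=\eta b_i$ for all $i$. Differentiating gives $\mathrm dy/\mathrm d\eta=-H^{-1}b$, and the two identities follow.

Let $y^*$ be optimal and let $W=S_t^{-1/2}S(y^*)S_t^{-1/2}\succeq0$. By centrality, $\mathrm{tr}[W]=n-\eta_t\delta_t$, so $\eta_t\delta_t\le n$. Moreover,
$$\|y^*-y_t\|_{H_t}^2=\|W-I\|_F^2\le(\mathrm{tr}[W]-1)^2+n-1\le n^2 .$$
Cauchy–Schwarz now gives $\delta_t\le nr_t$. Finally, the step $-H_t^{-1}b/r_t$ has local norm $1$, so it preserves feasibility. It lowers the objective by $r_t$. ∎

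Each jump solves a problem of the following kind.

**Definition 5.3 (Centering problem).** Let $L$ be a subspace of symmetric matrices, and let $\bar S,\bar X$ be symmetric. A *solution* of $(L,\bar S,\bar X)$ is a matrix $\Sigma\succ0$ with $\Sigma\in\bar S+L$ and $\Sigma^{-1}\in\bar X+L^\perp$.

A solution exists if both affine spaces contain positive definite matrices. It is then the unique minimizer of $\langle\bar X,S\rangle-\log\det S$ over $\bar S+L$.

Let $P_S$ be the orthogonal projector onto $L_S:=S^{-1/2}LS^{-1/2}$. Let $Q_S$ be the complementary projector, whose range is $S^{1/2}L^\perp S^{1/2}$. A projection is computed *with error $\xi$* if the result lies in $L_S$ and is within Frobenius distance $\xi$ of the true value. We need nonzero errors only in Section 8.

## 6 Revisit of the Newton step

Both phases of a jump rest on one identity; compare [Per20, Lemma 3.6].

**Lemma 6.1.** Let $P,Q$ be complementary orthogonal projectors and let $S,S'\succ0$. Put $a=S-S'$ and $c=S'^{-1}-S^{-1}$. Then
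$$\langle Qa+Pc,\ a+c\rangle=\|Qa+Pc\|_F^2+D(S,S').$$

*Proof.* The left side equals $\|Qa\|_F^2+\|Pc\|_F^2+\langle a,c\rangle$, and $\langle a,c\rangle=D(S,S')$. ∎

The *Newton direction* for $(L,\bar S,\bar X)$ at an arbitrary $S\succ0$ is
$$V:=Q_S\big(S^{-1/2}\bar SS^{-1/2}-I\big)+P_S\big(I-S^{1/2}\bar XS^{1/2}\big). \tag{2}$$
It costs one projection, because $Q_Sa+P_Sc=a+P_S(c-a)$.

**Lemma 6.2 (Newton step).** Let $v=\|V\|_F$.

1. If the problem has a solution $\Sigma$, then $d(S,\Sigma)\ge\log(1+v)$.
2. Suppose that $\widetilde V-V\in L_S$, $\|\widetilde V-V\|_F\le10^{-3}$ and $\|\widetilde V\|_F\le1/4$. Then a solution $\Sigma$ exists. The matrix $S^+:=S^{1/2}(I+\widetilde V)S^{1/2}$ lies in $\bar S+L$, and satisfies $d(S^+,\Sigma)\le1/8$ and $d(S,S^+)\le1$.

*Proof.* Suppose that $\Sigma$ exists. Put $W=S^{-1/2}\Sigma S^{-1/2}$ and $D=D(S,\Sigma)$. Then
$$V=Q_S(W-I)+P_S(I-W^{-1}),$$
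so Lemma 6.1 gives $\langle V,W-W^{-1}\rangle=v^2+D$.

Let $e_i\ge0$ be the eigenvalues of $W+W^{-1}-2I$. They sum to $D$, and
$$\|W-W^{-1}\|_F^2=\sum_i(e_i^2+4e_i)\le D^2+4D.$$
Hence $(v^2+D)^2\le v^2(D^2+4D)$, which rearranges to
$$|D-v^2|\le vD. \tag{3}$$
In particular, $D\ge v^2/(1+v)=2\cosh(\log(1+v))-2$. Part 1 follows from (1).

In part 2 we have $v\le0.251$. The matrices $S^{1/2}(I+V)S^{1/2}\in\bar S+L$ and $S^{-1/2}(I-V)S^{-1/2}\in\bar X+L^\perp$ are positive definite. So $\Sigma$ exists, and $S^+\in\bar S+L$.

By (3), $D\le v^2/(1-v)=(1-v)+(1-v)^{-1}-2$, which forces $W\succeq(1-v)I$. Also, $I+V-W=-P_S(W+W^{-1}-2I)$ has norm at most $D$. Therefore
$$\|S^+-\Sigma\|_\Sigma\le\frac{D+10^{-3}}{1-v}\le0.114 .$$
A difference of local norm at most $\beta<1$ gives distance at most $-\log(1-\beta)$. Applying this with $\beta=0.114$ and $\beta=1/4$ proves both distance bounds. ∎

## 7 The $n^{1/3}$-iteration SDP solver

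Sections 7.1 and 7.2 analyze the two phases of Algorithm 1. Section 7.3 chooses the targets, and Section 7.4 combines the pieces.

**Algorithm 1.** $\mathrm{Jump}(L,\bar S,\bar X,S_{\rm in},R,k)$. Projections may have error $\xi=10^{-3}(k+1)^{-2}$.

1. Apply a congruence so that $S_{\rm in}=I$, and undo it on return. Define
$$F(S):=Q_I(S-\bar S)+P_I(\bar X-S^{-1}),\qquad J(Z):=\tfrac12\big(Z+(Z^2+4I)^{1/2}\big).$$
2. *Splitting.* Set $Z_0=0$. For $0\le j<k$, set $Z_{j+1}=\frac{j+1}{j+2}\big(Z_j-2F(J(Z_j))\big)$. Let $\widehat S=J(Z_k)$.
3. *Homotopy.* For $\theta\in[0,1]$, define the centering problem
$$\mathcal P_\theta:=\big(L,\ \theta\widehat S+(1-\theta)\bar S,\ \theta\widehat S^{-1}+(1-\theta)\bar X\big).$$
Set $S=\widehat S$ and $\theta=1$. Repeat at most $T:=\lceil11(R+1)/\sqrt{k+1}\rceil+1$ times:
   - Compute the Newton directions at $S$ for $\mathcal P_0$ and $\mathcal P_1$. Let $\widetilde V(\cdot)$ be their affine interpolation.
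   - Find the smallest $\theta'\in[0,\theta]$ with $\|\widetilde V(\theta')\|_F\le1/4$.
   - Set $S\leftarrow S^{1/2}(I+\widetilde V(\theta'))S^{1/2}$ and $\theta\leftarrow\theta'$. If $\theta=0$, return $S$.
4. Report failure.

### 7.1 Splitting phase

Let $Z(S):=S-S^{-1}$. This map is a bijection from the positive definite matrices to the symmetric matrices, and its inverse is $J$. Lemma 6.1 says that
$$\langle F(S)-F(S'),\,Z(S)-Z(S')\rangle=\|F(S)-F(S')\|_F^2+D(S,S'). \tag{4}$$

**Lemma 7.1.** Suppose that $\mathcal P_0$ has a solution $\Sigma$ with $\rho(I,\Sigma)\le R$. Then
$$\Gamma:=\langle F(\widehat S),\,Z(\widehat S)-Z(\Sigma)\rangle\le\frac{(R+1)^2}{k+1}.$$

*Proof.* By (4), both $F\circ J$ and $\mathcal T:=\mathrm{id}-2F\circ J$ are nonexpansive. The point $Z^*=Z(\Sigma)$ is fixed by $\mathcal T$, and $\|Z^*\|_F\le R$.

Assume first that the projections are exact. Theorem 5.1 gives $\|F(\widehat S)\|_F\le R/(k+1)$. Induction gives $\|Z_j-Z^*\|_F\le R$ for all $j$.

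By nonexpansiveness, projection errors move $Z_k$ by at most $2k\xi\le1/(k+1)$. So both bounds hold with $R+1$ in place of $R$. Now apply Cauchy–Schwarz. ∎

### 7.2 Homotopy phase

**Lemma 7.2.** If $\mathcal P_0$ has a solution $\Sigma$, the homotopy reaches $\theta=0$ within $11\sqrt\Gamma+1$ steps.

*Proof.* The two affine spaces of $\mathcal P_\theta$ contain the positive definite matrices $\theta\widehat S+(1-\theta)\Sigma$ and $\theta\widehat S^{-1}+(1-\theta)\Sigma^{-1}$. So $\mathcal P_\theta$ has a solution $\Sigma_\theta$. We have $\Sigma_1=\widehat S$, $\Sigma_0=\Sigma$ and $F(\Sigma_\theta)=\theta F(\widehat S)$.

Let $G(\theta):=\langle F(\widehat S),Z(\Sigma_\theta)\rangle$. By (1) and (4),
$$d(\Sigma_\theta,\Sigma_{\theta'})^2\le D(\Sigma_\theta,\Sigma_{\theta'})\le(\theta-\theta')\big(G(\theta)-G(\theta')\big). \tag{5}$$
Thus $G$ is nondecreasing, and $G(1)-G(0)=\Gamma$.

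The direction (2) for $\mathcal P_\theta$ is affine in $\theta$, so $\widetilde V(\theta)$ has error at most $\xi$ for every $\theta$. We claim that $d(S,\Sigma_\theta)\le1/8$ before each step. This holds initially. If it holds before a step, then Lemma 6.2(1) gives
$$\|\widetilde V(\theta)\|_F\le e^{1/8}-1+\xi<1/4.$$
Hence $\theta'$ exists, and Lemma 6.2(2) restores the claim.

If $\theta'>0$, then $\|\widetilde V(\theta')\|_F=1/4$. Lemma 6.2(1) and the triangle inequality give
$$d(\Sigma_\theta,\Sigma_{\theta'})\ge\log(1.249)-1/8>1/11 .$$
Sum this over $N$ such steps, with parameters $\theta_0>\dots>\theta_N>0$. By (5) and Cauchy–Schwarz,
$$\frac N{11}\le\sum_{j<N}\sqrt{(\theta_j-\theta_{j+1})\big(G(\theta_j)-G(\theta_{j+1})\big)}\le\sqrt\Gamma .\qquad∎$$

Lemmas 6.2, 7.1 and 7.2 give the following theorem, which needs no conditioning assumption.

**Theorem 7.3 (Jump).** If Algorithm 1 returns a matrix $S$, then $(L,\bar S,\bar X)$ has a solution $\Sigma$, $S\in\bar S+L$, and $d(S,\Sigma)\le1/8$. The algorithm does return a matrix whenever a solution exists with $\rho(S_{\rm in},\Sigma)\le R$. For $R\ge1$ and $k=\lceil R^{2/3}\rceil$, it takes $O(R^{2/3})$ steps.

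### 7.3 Choosing the targets

Let $t_0$ be the objective value of the initial central point, let $\delta_0:=t_0-\mathrm{OPT}$, and let $0<\epsilon\le\delta_0$. Put $\mathcal I:=[\mathrm{OPT}+\epsilon/(8n),\,t_0]$. From now on, $\kappa$ is an upper bound on the condition number of $H_t$ for $t\in\mathcal I$.

**Definition 7.4 (Bend).** The path has *bend at most* $K\ge1$ if
$$\|y_{t'}-y_t\|_{H_t}\le K\,|t'-t|/r_t$$
for all $t,t'\in\mathcal I$ with $1/2\le\delta_{t'}/\delta_t\le2$.

Equivalently, the angle in the local inner product between such a chord and the tangent line has cosine at least $1/K$.

**Lemma 7.5.** The path has bend at most $\kappa$.

*Proof.* We have $\|b\|_2^2/\lambda_{\max}(H_t)\le r_t^2\le\|b\|_2^2/\lambda_{\min}(H_t)$. With Lemma 5.2, this gives
$$\Big\|\frac{\mathrm dy_t}{\mathrm dt}\Big\|_2^2\le\frac1{\lambda_{\min}(H_t)\,r_t^2}\le\frac\kappa{\|b\|_2^2},\qquad \lambda_{\max}(H_t)\le\frac{\kappa\|b\|_2^2}{r_t^2}.$$
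The first bound yields $\|y_{t'}-y_t\|_2\le\sqrt\kappa\,|t'-t|/\|b\|_2$. The second converts this to the $H_t$-norm. ∎

The bend is unchanged by linear changes of the variable $y$. So $\kappa$ may be measured after the best fixed preconditioner, which the algorithm need not know.

### 7.4 Combine

Let $L:=\{\mathcal A(u):b^\top u=0\}$. A projection onto $L_S$ is a least squares problem with one linear constraint, so it takes two solves with $H(S)$.

If $d(S,S_t)\le1/8$, then $(b^\top H(S)^{-1}b)^{1/2}$ is within a factor $e^{1/8}$ of $r_t$. Let $\widehat r(S)$ be an estimate of this quantity with relative error at most $1/10$. Then $r_t/2\le\widehat r(S)\le2r_t$.

**Algorithm 2.** The input is $K$, $\epsilon$, and a slack $S=S(y)$ with $b^\top y=t_0$ and $d(S,S_{t_0})\le1/8$.

1. Set $t=t_0$, $\Delta=\widehat r(S)$, $R=44K\sqrt n$ and $k=\lceil R^{2/3}\rceil$.
2. While $2n\,\widehat r(S)>\epsilon$, perform a *trial*:
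   - Draw $t'$ uniformly from $[t-2\Delta,\,t-\Delta]$. Set $\bar S=S+(t'-t)\mathcal A(b)/\|b\|_2^2$.
   - Run $\mathrm{Jump}(L,\bar S,0,S,R,k)$.
   - If it returns $S'$ and $\Delta\le4\sqrt n\,\widehat r(S')$, *accept*: set $(S,t,\Delta)\leftarrow(S',t',2\Delta)$.
   - Otherwise *reject*: set $\Delta\leftarrow\Delta/2$.
3. Return the vector $y$ with $S=S(y)$.

**Theorem 7.6 (Main result).** The output of Algorithm 2 satisfies $S(y)\succ0$ and $b^\top y\le\mathrm{OPT}+\epsilon$. If the path has bend at most $K$, the expected number of iterations is
$$O\big(K^{2/3}n^{1/3}\log(2n\delta_0/\epsilon)\big).$$
One may always take $K=\kappa$.

*Proof.* **Correctness.** The space $\bar S+L$ consists of the slacks with objective value $t'$. If it contains a positive definite matrix, then $t'>\mathrm{OPT}$, and $S_{t'}$ solves $(L,\bar S,0)$. Theorem 7.3 and the acceptance test therefore maintain
$$b^\top y=t,\qquad d(S,S_t)\le1/8,\qquad \Delta\le16\sqrt n\,r_t. \tag{6}$$
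At termination, $\delta_t\le nr_t\le2n\widehat r(S)\le\epsilon$. Before termination, $\delta_t\ge r_t>\epsilon/(4n)$.

**A trial with $\Delta\le\delta_t/4$ is accepted with probability at least $7/8$.** In this case $\delta_{t'}\ge\delta_t/2$, so $t,t'\in\mathcal I$. By Lemma 5.2,
$$\mathbb E\big[r_{t'}^{-2}\big]=\frac{\eta_{t-2\Delta}-\eta_{t-\Delta}}\Delta\le\frac n{\Delta(\delta_t-2\Delta)}\le\frac n{2\Delta^2}.$$
By Markov's inequality, $\Delta\le2\sqrt n\,r_{t'}$ with probability at least $7/8$. Assume this event. Applying Definition 7.4 at both endpoints, and using (6), we get
$$\|S_{t'}-S_t\|_{S_t}\le32K\sqrt n,\qquad\|S_{t'}-S_t\|_{S_{t'}}\le4K\sqrt n .$$
Since $e^{-1/8}S_t\preceq S\preceq e^{1/8}S_t$, inequality (1) yields
$$\rho(S,S_{t'})\le e^{1/8}\big(\|S_{t'}\|_{S_t}+\|S_t\|_{S_{t'}}\big)\le e^{1/8}(2+36K)\sqrt n\le R .$$
So the jump returns some $S'$. The trial is accepted because $\Delta\le2\sqrt n\,r_{t'}\le4\sqrt n\,\widehat r(S')$.

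**Number of trials.** Let $q:=\log_2(8\Delta/\delta_t)$. Before termination, define
$$\Psi:=23\log_2(4n\delta_t/\epsilon)+|q|\ge0,$$
and set $\Psi:=-1$ at termination.

Every acceptance lowers $\Psi$ by at least $1$. This is clear for the final one. Otherwise, let $\ell=\log_2(\delta_t/\delta_{t'})>0$, so that $q$ becomes $q+1+\ell$.

- If $q\le-1$, then $\Psi$ changes by at most $-1-22\ell$.
- If $q>-1$, then $\Delta>\delta_t/16$ and $\ell>\log_2(16/15)>1/11$. So $\Psi$ changes by at most $1-22\ell\le-1$.

A rejection lowers $\Psi$ by $1$ if $q>1$, and raises it by at most $1$ otherwise. In the latter case $\Delta\le\delta_t/4$, so the rejection probability is at most $1/4$.

Each trial therefore lowers $\Psi$ by at least $1/2$ in expectation. The expected number of trials is at most $2(\Psi_0+1)$, where $\Psi_0$ is the initial potential. Initially $\delta_0/(2n)\le\Delta\le2\delta_0$, so $\Psi_0=O(\log(2n\delta_0/\epsilon))$. Each trial takes $O(R^{2/3})$ iterations, and Lemma 7.5 gives the last claim. ∎

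**Remark 7.7.** Under strict complementarity, $K$ is bounded independently of $\epsilon$, even when $\kappa$ is not. In that case the path is analytic in $\mu=1/\eta$ at $\mu=0$ [Hal02], so $y$ is Lipschitz in $\mu$. Since $\mu S^{-1}$ is bounded, $\|H\|=O(\mu^{-2})$. With Lemma 5.2, this gives $r=\Theta(\mu)$ and $\mathrm dt/\mathrm d\mu=r^2/\mu^2=\Theta(1)$. Definition 7.4 follows, with a constant that depends on the instance.

## 8 Running time

We charge $n^{\omega+o(1)}$ for an $n\times n$ square root. For dense instances we use two bounds recorded in [SZ26b, Fact 2.1]: $\omega\le9/4$, and an $N\times N$ matrix can be multiplied by an $N\times\sqrt N$ matrix in time $N^{2+o(1)}$. The rectangular exponent is convex, so for $E\ge1$,
$$\text{an } n^2\times n^2 \text{ by } n^2\times\min\{2nE^2,n^2\}\text{ product takes time } n^{4+o(1)}E. \tag{7}$$

The Hessians met during the homotopy need not be well-conditioned. However, they have few outlying eigenvalues. We remove these by randomized subspace iteration and deflation, both standard techniques.

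**Lemma 8.1 (Repair).** Let $B$ be a symmetric $p\times p$ matrix with spectrum in $[1/\Lambda,\Lambda]$, where $\Lambda\ge p$. Suppose that at most $s\le p$ eigenvalues lie outside $[1/\chi,\chi]$, where $2\le\chi\le\Lambda$. With probability at least $1-1/\Lambda$, we can find a matrix $N$ such that $N-I$ has rank at most $s$ and $N^\top BN$ has spectrum in $[1/(5\chi^2),5\chi^2]$. This takes $O(\chi^2\log\Lambda)$ products of $B$ with $p\times s$ matrices, one orthonormalization and one Cholesky factorization of size at most $s$.

*Proof.* Call an eigenvalue *far* if it lies outside $[1/(2\chi),2\chi]$. Let $f$ be the $j$-th power of the increasing affine map from $[1/\chi,\chi]$ onto $[-1,1]$. Then $|f|\le1$ on that interval, and $|f|\ge(1+\chi^{-2})^j$ at far eigenvalues.

Draw a Gaussian $p\times s$ matrix $\Omega$, and let $\Pi$ project onto the range of $f(B)\Omega$. In an eigenbasis of $B$, let $\Omega_1$ consist of $s$ rows of $\Omega$ that include all outliers, and let $\Omega_2$ be the rest. With probability at least $1-1/\Lambda$, we have $\|\Omega_2\Omega_1^{-1}\|\le\Lambda^{O(1)}$.

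The columns of $f(B)\Omega\Omega_1^{-1}$ then show that each far unit eigenvector is within $\Lambda^{O(1)}(1+\chi^{-2})^{-j}$ of the range of $\Pi$. Hence, for some $j=O(\chi^2\log\Lambda)$, there is a projector $\Pi'$ whose range contains the far eigenspace, with $\|\Pi-\Pi'\|\le\Lambda^{-2}/30$.

Let $M=\Pi B\Pi+I-\Pi$, and define $M'$ from $\Pi'$ in the same way. The matrices $M'$ and $B$ agree on the far eigenspace. On its orthogonal complement, both have spectrum in $[1/(2\chi),2\chi]$. So they are within a factor $4\chi^2$ of each other. Also, $M'\succeq I/\Lambda$ and $\|M-M'\|\le1/(10\Lambda)$. Thus $M$ and $B$ are within a factor $5\chi^2$.

Write $\Pi=UU^\top$ with orthonormal $U$, and factor $U^\top BU=Y^\top Y$. Then $N=I-\Pi+UY^{-1}U^\top$ satisfies $N^\top MN=I$. ∎

**Theorem 8.2 (Running time).** Algorithm 2 can be implemented in expected time $\log(2\delta_0/\epsilon)$ times either of the following:

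1. $K^{2/3}n^{1/3+o(1)}(n^\omega+m^\omega+z^2)$, where $z$ is the total number of nonzero entries of the $A_i$;
2. $O_\zeta\big(\kappa^{O_\zeta(1)}\,n^{13/3+\zeta}\big)$, for any fixed $\zeta>0$.

*Proof.* Given $S^{-1}$, the matrix $H(S)$ can be formed entry by entry in time $O(z^2)$. This proves part 1.

For part 2, take $K=\kappa$ and recall that $m\le n^2$. Let $B(S)$ be the restriction of $H(S)$ to $b^\perp$. A projection is one solve with $B(S)$. So is the computation of $\widehat r(S)$, because $(b^\top H(S)^{-1}b)^{-1/2}$ is the distance from $S^{-1/2}\mathcal A(b)S^{-1/2}/\|b\|_2^2$ to $L_S$.

Call a trial *good* if $\Delta\le\delta_t/4$ and $\Delta\le2\sqrt n\,r_{t'}$. The proof of Theorem 7.6 only requires that returned values be correct and that good trials succeed with probability at least $0.9$.

**Safeguards.** In a good trial, $\rho(S_{\rm in},S_{t'})\le R$, and (5) gives $D(\Sigma_\theta,S_{t'})\le\Gamma$. So all homotopy iterates are within a known factor $\mathrm{poly}(n\kappa)$ of $S_{\rm in}$. We reject any trial that violates this bound.

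In the remaining trials, all matrices to be projected have norm $\mathrm{poly}(n\kappa)$. The spectrum of each $B(S)$ lies in a known interval whose endpoints have ratio $\mathrm{poly}(n\kappa)$. A relative residual of $1/\mathrm{poly}(n\kappa)$ therefore certifies the required accuracy. We also reject any trial that exceeds the time bound derived below. Thus returned values are always correct, and we may restrict attention to good trials.

**Splitting.** All $k$ systems have the matrix $B(S_{\rm in})$, whose condition number is $O(\kappa)$. Conjugate gradients solve each in time $O(\sqrt\kappa\,n^4\log(n\kappa))$.

**Moving a preconditioner.** Say that $N$ has *quality* $\chi$ at $S$ if $N^\top B(S)N$ has spectrum in $[1/\chi,\chi]$. Suppose that $d(S,S')\le E$, where $E\ge1$. At most $E^2$ eigenvalues of $S^{-1}S'$ lie outside $[1/e,e]$. So there is a matrix $S''$ within a factor $e$ of $S$ such that $S''^{-1}-S'^{-1}$ has rank at most $E^2$.

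It follows that $B(S'')-B(S')$ has rank at most $2nE^2$. Hence $N^\top B(S')N$ has at most $2nE^2$ eigenvalues outside $[1/(8\chi),8\chi]$. Lemma 8.1 and (7) give a preconditioner of quality $320\chi^2$ at $S'$ in time $\chi^2n^{4+o(1)}E\log\Lambda$. The multiplications by $S'^{-1}$ cost $n^{\omega+o(1)}$ per column and fit within this bound. We take $\Lambda=(n\kappa)^{O_\zeta(1)}$ large enough that $T+1$ repairs all succeed with probability at least $0.9$.

**Homotopy.** The matrix $B(S_{t'})$ has condition number at most $\kappa$, so a multiple of the identity has quality $O(\kappa)$ at $S_{t'}$. We try all $O(\log(n\kappa))$ possible powers of two for this multiple. Since $d(S_{t'},\widehat S)\le\sqrt\Gamma\le T$, one move gives a preconditioner at $\widehat S$. This move does not require knowing $S_{t'}$.

Number the iterates from $0$, starting with $\widehat S$. Let $h=\lceil1/\zeta\rceil$ and $\beta=\lceil T^{1/h}\rceil$. For $j\ge1$, let the *parent* of $j$ be obtained by zeroing its lowest nonzero digit in base $\beta$. We obtain the preconditioner for iterate $j$ by moving that of its parent.

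If the zeroed digit is in position $i$, the two iterates are at distance at most $\beta^{i+1}$, by Lemma 6.2(2). At most $T/\beta^i$ indices have this position, so the distances sum to $O(h\beta T)$. Each index has at most $h+1$ ancestors, so every preconditioner has quality $(2\kappa)^{O_\zeta(1)}$.

All moves and preconditioned solves together take time $(2\kappa)^{O_\zeta(1)}n^{4+o(1)}\beta T$. Since $k,T=O(\kappa^{2/3}n^{1/3})$, part 2 follows. ∎

## A Well-conditioned instances that are hard for path following

For $\nu\ge1$, define the wide neighborhood
$$\mathcal N_\nu:=\{y:\ 0\preceq S(y)\preceq\nu S(y(\eta))\text{ for some }\eta\ge1\}.$$
For $\nu=2$, it contains the usual short-step neighborhood of this part of the path.

**Theorem A.1.** Let $\gamma\in(0,1/2]$ and $\nu\ge1$, and let $h\ge1$ be an integer. Put $\sigma=1-\gamma$ and $M=\lceil6\nu\gamma^{-2}(2/\sigma^2)^h\rceil$. There is a diagonal SDP with $M^2\le n\le2M^2$ such that:

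1. The Hessian has condition number at most $64/\gamma^4$ at every point of the central path.
2. Every polygonal curve in $\mathcal N_\nu$ that starts at $y(1)$ and reduces the gap by a factor of $12$ has at least $2^h$ segments.

For fixed $\nu$, the choice $\gamma=1/h$ gives $\kappa=O(\log^4n)$ and $2^h=\Omega(\sqrt n/\log^2n)$. A fixed $\gamma$ gives $2^h=\Omega(n^{1/(2+8\gamma)})$. This proves Theorem 1.4. The bound concerns the logarithmic barrier only, since these instances have few variables.

*Proof.* **Construction.** Define intervals $I_j$, with midpoints $c_j$ and half-lengths $a_j$, by
$$I_0=[M/3,\,2M/3],\qquad I_j=[\gamma\sigma a_{j-1},\ \sigma a_{j-1}]\quad(1\le j\le h).$$
Thus $a_j=(\sigma^2/2)^jM/6$. The variables are $y_0,\dots,y_h$. The objective has $b_0=M$ and $b_j=2^{h-j}$ for $j\ge1$. Take $b_0^2$ copies of $y_0\ge0$. For each $j\ge1$, take $b_j^2$ copies of each of the two constraints
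$$s_j^\pm:=y_j\mp\sigma(y_{j-1}-c_{j-1})\ge0 .$$
Then $M^2\le n\le M^2+4^h\le2M^2$. The problem is strictly feasible and has bounded level sets, so its central path exists.

**The central path.** At $y(\eta)$, put $p_0=b_0/(\eta y_0)$. For $j\ge1$, put $p_j^\pm=b_j/(\eta s_j^\pm)$ and $p_j=p_j^++p_j^-$. The centrality equations are $p_h=1$ and
$$p_j=1+\sigma\frac{b_{j+1}}{b_j}\big(p_{j+1}^+-p_{j+1}^-\big)\qquad(0\le j<h).$$
Backward induction gives $\gamma\le p_j\le2$ for $j\ge1$. Since $M\ge2^{h+1}$, we also get $1/2\le p_0\le3/2$.

**Conditioning.** The Hessian satisfies
$$\eta^{-2}\,u^\top Hu=p_0^2u_0^2+\sum_{j\ge1}\sum_\pm(p_j^\pm)^2(u_j\mp\sigma u_{j-1})^2\le16\|u\|_2^2 .$$
For a lower bound, keep for each $j$ one sign with $p_j^\pm\ge\gamma/2$. The vector with entries $u_0$ and $u_j\mp\sigma u_{j-1}$ has norm at least $(1-\sigma)\|u\|_2$. So the expression is at least $\gamma^4\|u\|_2^2/4$. This proves part 1.

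**Counting segments.** Every $y\in\mathcal N_\nu$ satisfies
$$0\le y_j-\sigma|y_{j-1}-c_{j-1}|=\min_\pm s_j^\pm\le\frac{2\nu b_j}\gamma\le\gamma\sigma a_{j-1}, \tag{8}$$
where the last step uses the choice of $M$.

At $y(1)$ we have $y_0=M/p_0\ge2M/3$, and the gap is at most $n\le2M^2$. The matrix $X(\eta)=S(y(\eta))^{-1}/\eta$ is primal feasible. So for every feasible $y$,
$$b^\top y-\langle C,X(\eta)\rangle=\langle X(\eta),S(y)\rangle\ge p_0My_0\ge My_0/2 .$$
Letting $\eta\to\infty$ shows that the gap of $y$ is at least $My_0/2$. Hence the curve ends with $y_0\le M/3$, and the coordinate $y_0$ crosses $I_0$.

Suppose that $y_{j-1}$ passes from one endpoint of $I_{j-1}$ to the other. By (8), $y_j$ is at or above the top of $I_j$ at both ends of this passage. It is at or below the bottom of $I_j$ when $y_{j-1}=c_{j-1}$. So each crossing of $I_{j-1}$ contains two non-overlapping crossings of $I_j$.

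By induction, $y_h$ crosses $I_h$ at least $2^h$ times. After truncating $y_h$ to $I_h$, its total variation along the curve is therefore at least $2^h|I_h|$. A single segment contributes at most $|I_h|$, which proves part 2. ∎
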